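# Optimal ordering of the design in nonparametric autoregression: the Pinsker constant and the Chinese restaurant process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the autoregression $y_j=S(x_j)y_{j-1}+\xi_j$ with an unknown smooth function $S$, $|S|<1$, and ask in which order the design points should be visited. For $x_j=j/n$ the Pinsker constant corresponds to the noise intensity $\int(1-S^2)$. We prove that the least intensity over all designs, including randomized designs with feedback, is $(\int\sqrt{1-S^2})^2$, which is strictly smaller for every nonconstant $S$. This value is attained for all $S$ at once by one nonrandom permutation of the grid $\{j/n\}$ and an estimator that does not know the regularity of $S$. The permutation comes from the Chinese restaurant process with parameters $(1/2,0)$. Conversely, every nonrandom design that is optimal for all $S$ has the window statistics of this process. In particular, it obeys the discrete arcsine law.

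## 1 Introduction

### 1.1 Problem and motivations

Let the observations satisfy

$$y_j=S(x_j)\,y_{j-1}+\xi_j,\qquad 1\le j\le n.\tag{1.1}$$

Here $y_0$ is a constant, $S$ is an unknown function on the circle $\mathbb T=\mathbb R/\mathbb Z$, identified with $(0,1]$, and the $\xi_j$ are i.i.d. Their law $p$ is unknown and belongs to the class $\mathcal P$ of laws with mean $0$, variance $1$ and eighth moment at most $c_0$. We fix $c_0\ge105$, so that $\mathcal P$ contains the standard Gaussian law. For a design $\mathbf x=(x_j)$, the robust risk of an estimator $\widehat S$ is

$$\mathcal R^*_{\mathbf x}(\widehat S,S)=\sup_{p\in\mathcal P}\mathbf E_{p,S}\|\widehat S-S\|^2,\qquad \|f\|^2=\int_0^1f^2 .$$

Arkoun, Brua and Pergamenshchikov [3] found the sharp asymptotics of this risk over Sobolev balls when $x_j=j/n$. Their constant is that of Pinsker [15] for a signal in white noise of intensity $\int(1-S^2)$. The increasing order is also the setting of the results on pointwise estimation and inference in [1, 4, 14].

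If $x$ is calendar time, no other order is possible. Suppose instead that $x$ is an operating condition set by the experimenter, as in linear parameter-varying systems; see [10] for design in a parametric model of this kind. In regression with independent errors the order of the runs is irrelevant. In (1.1) the information about $S(x_j)$ is $y_{j-1}^2$, which depends on the points visited just before $x_j$. This raises the following question, which seems not to have been studied.

*What is the best order of the design points, and how much must be known about $S$ to find it?*

The closest results concern heteroscedastic regression. Its Pinsker constant was found by Efromovich and Pinsker [8]; see also [6, 9]. There the best design density is proportional to the unknown standard deviation, so it has to be learned during the experiment [7, 19]. By analogy, one would expect to estimate $S$ first and then sample with a density proportional to $\sqrt{1-S^2}$.

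We show that no learning and no change of the design points is needed. We construct permutations $\mathbf x^\alpha$, $0\le\alpha\le1$, of the uniform grid, not depending on $S$ or on the data, with noise intensities

$$\varsigma_\alpha(S)=\int_0^1(1-S^2)^{\alpha}\;\int_0^1(1-S^2)^{1-\alpha}.\tag{1.2}$$

The value $\alpha=0$ is the increasing order, and $\alpha=1$ imitates independent sampling. These two give the same constant. The order $\mathbf x^{1/2}$ is better than both at every nonconstant $S$. No design improves on it, even one that uses feedback and knows $S$ to any fixed accuracy.

### 1.2 Main tools

The lower bound rests on a conservation law: under every design, the information density $m$ satisfies $\int(1-S^2)m=1$ in the limit. Under this constraint the noise intensity $\int m^{-1}$ is least for $m\propto(1-S^2)^{-1/2}$. To turn this into a minimax bound we use the van Trees inequality [11] with a prior built on subintervals, as in [9, 12]. The prior is chosen so that one bound holds for all designs simultaneously.

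For the upper bound, we expand the optimal $m$ in powers of $S^2$. The coefficients turn out to be the partition probabilities of Pitman's Chinese restaurant process [16]. The identity we need is a conditional form of the formula behind the generalized arcsine laws of Lamperti [13] and Barlow, Pitman and Yor [5]; see the survey [17]. What is new here is its use as a design. The estimator selects among Pinsker weights, following [2, 3, 9]. The oracle inequality in [2] needs consecutive observations in each bin, so we prove one that holds for every permutation.

### 1.3 Organization of the paper

Sections 2 and 3 construct the designs and the estimator. Section 4 states the results, and Section 5 gives examples. Sections 6 and 7 prove the lower bounds, Section 8 the upper bound, and Section 9 the converse. Auxiliary results are proved in the Appendix.

## 2 Sequential designs and restaurant orders

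Write $|f|_*=\sup|f|$, and let $W_2^k$ be the Sobolev space of order $k$ on $\mathbb T$. For $0<\varepsilon<1$ and $L>0$ put

$$\Theta_{\varepsilon,L}=\{S\in W_2^1:\ |S|_*\le1-\varepsilon,\ \|\dot S\|\le L\}.$$

This set is equicontinuous, since $|S(x)-S(x')|\le L|x-x'|^{1/2}$.

A *sequential design* specifies each $x_j\in\mathbb T$ as a measurable function of $(V,y_1,\dots,y_{j-1})$. Here $V$ is a random variable with known law, independent of the noise. Let $\mathcal X_n$ be the set of all such designs. An estimator is any measurable function of $(V,y_1,\dots,y_n)$ with values in $L_2$. The *information measure* of a design is defined by

$$\mu_{n,S}(g)=\frac1n\,\mathbf E_{p,S}\sum_{j=1}^n g(x_j)\,y_{j-1}^2 .$$

**Lemma 2.1.** *For every sequential design and every $S$ with $|S|_*<1$,*

$$\mu_{n,S}(1-S^2)=1+\frac{y_0^2-\mathbf Ey_n^2}{n},\qquad \max_j\mathbf Ey_j^2\le y_0^2+\frac1{1-|S|_*^2}.\tag{2.1}$$

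**Proof.** Since $\xi_j$ is independent of $(x_j,y_{j-1})$, we have $\mathbf Ey_j^2=\mathbf E[S^2(x_j)y_{j-1}^2]+1$. Summation gives the equality, and iteration gives the bound. ∎

For a nonrandom design, the same recursion gives

$$v_j:=\mathbf Ey_{j-1}^2=\sum_{i=0}^{j-1}\prod_{b=1}^{i}S^2(x_{j-b})+(y_0^2-1)\prod_{b=1}^{j-1}S^2(x_{j-b}).\tag{2.2}$$

This does not depend on $p$. On $\{|S|_*\le1-\varepsilon\}$ it is Lipschitz in $S$ for the norm $|\cdot|_*$, uniformly in $j$ and in the design.

Fix $0<\alpha\le1$. The *restaurant sequence* $Z_0,Z_1,\dots$ is defined as follows. The point $Z_0$ is uniform on $\mathbb T$. Suppose that the first $t$ terms take $K$ distinct values, with multiplicities $n_1,\dots,n_K$. The next term repeats the $c$-th value with probability $(n_c-\alpha)/t$, and it is a new independent uniform point with probability $K\alpha/t$.

**Lemma 2.2.** *The restaurant sequence is exchangeable. For every measurable $u\ge0$ with $|u|_*<1$,*

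$$\sum_{i\ge0}\mathbf E\big[u(Z_1)\cdots u(Z_i)\,\big|\,Z_0=x\big]=\frac{(1-u(x))^{\alpha-1}}{\int_0^1(1-u)^\alpha}.\tag{2.3}$$

Concatenate independent restaurant sequences, cut to lengths $1,2,3,\dots$, and call the result $(U_t)_{t\ge1}$.

**Lemma 2.3.** *Almost surely, for all $i\ge0$ and all continuous $F$ on $\mathbb T^{i+1}$,*

$$\lim_{N\to\infty}\frac1N\sum_{t=i+1}^NF(U_t,U_{t-1},\dots,U_{t-i})=\mathbf EF(Z_0,\dots,Z_i).\tag{2.4}$$

We fix, once and for all, one realization satisfying (2.4). For $n\ge36$ set

$$d=2[\sqrt n/2]+1,\qquad N=[n/d],\qquad z_l=l/d,\qquad B_l=(z_{l-1},z_l],\quad1\le l\le d.$$

Then $N\ge4$, and each bin $B_l$ contains $N$ or $N+1$ points of the grid $\{1/n,\dots,1\}$.

**The order $\mathbf x^\alpha$.** At time $j=sN+t$, where $0\le s<d$ and $1\le t\le N$, take the smallest unused grid point in the bin containing $U_t+s/d$. Visit the remaining $n-dN$ grid points at the end, in increasing order.

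For fixed $t$, the points $U_t+s/d$ meet each bin exactly once. Hence each bin is requested exactly $N$ times, and $\mathbf x^\alpha$ is a permutation of the grid. We define $\mathbf x^0$ to be the increasing order $x_j=j/n$.

For any permutation of the grid, put $\mathcal J_l=\{j:x_j\in B_l\}$ and $H_l=\sum_{j\in\mathcal J_l}v_j$.

**Proposition 2.1.** *For the design $\mathbf x^\alpha$, $0\le\alpha\le1$,*

$$\lim_{n\to\infty}\sup_{S\in\Theta_{\varepsilon,L}}\max_{l}\Big|\frac{H_l}N-m_\alpha(z_l)\Big|=0,\qquad m_\alpha=\frac{(1-S^2)^{\alpha-1}}{\int_0^1(1-S^2)^\alpha}.\tag{2.5}$$

*In particular, $\mu_{n,S}$ converges weakly to $m_\alpha(x)\,dx$.*

Lemmas 2.2 and 2.3 and Proposition 2.1 are proved in Section A.2. Observe that $\int m_\alpha^{-1}=\varsigma_\alpha(S)$.

## 3 Model selection

In this section the design is any permutation of the grid. Define

$$D_l=\sum_{j\in\mathcal J_l}y_{j-1}^2,\qquad D_l^*=\max(D_l,N/2),\qquad Y_l=\frac1{D_l^*}\sum_{j\in\mathcal J_l}y_{j-1}y_j .$$

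Let $e_q(x)=e^{2\pi\mathrm iqx}$ and $\theta_q=\int S\bar e_q$. Vectors below are indexed by the integers $|q|<d/2$. They are multiplied coordinatewise, and $|\cdot|$ is their Euclidean norm. Set

$$\widehat\theta_q=\frac1d\sum_{l=1}^dY_l\,\bar e_q(z_l),\qquad \widehat\sigma^2=\frac1{d^2}\sum_{l=1}^d\frac1{D_l^*},\qquad \sigma^2=\frac1{d^2}\sum_{l=1}^d\frac1{H_l}.$$

For an integer $k\ge1$ and $t>0$ define

$$\omega(k,t)=\frac12\Big(\frac{(k+1)(2k+1)}{\pi^{2k}k}\,tn\Big)^{1/(2k+1)},\qquad
\lambda^{k,t}_q=\begin{cases}1,&|q|\le\ln n,\\ \big(1-(|q|/\omega(k,t))^k\big)_+,&|q|>\ln n.\end{cases}$$

Let $\Lambda$ consist of the vectors $\lambda^{k,t}$ with $k\le\ln n$ and $t=i/\ln n$, where $1\le i\le\ln^2n$ is an integer. Thus $\#\Lambda\le\ln^3n$. We select the weights by Mallows' criterion:

$$J(\lambda)=|(1-\lambda)\widehat\theta|^2+2\widehat\sigma^2\sum_q\lambda_q,\qquad \widehat\lambda=\operatorname*{argmin}_{\lambda\in\Lambda}J(\lambda),\qquad \widehat S_*=\sum_q\widehat\lambda_q\widehat\theta_qe_q .\tag{3.1}$$

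The estimator is real because the weights are even in $q$. Put $R(\lambda)=|(1-\lambda)\theta|^2+\sigma^2|\lambda|^2$.

**Theorem 3.1.** *For every permutation $\mathbf x$ of the grid, every $S\in\Theta_{\varepsilon,L}$ and $0<\tau\le1/2$,*

$$\mathcal R^*_{\mathbf x}(\widehat S_*,S)\le\frac{(1+\tau)^2}{1-\tau}\min_{\lambda\in\Lambda}R(\lambda)+\frac{C\ln^3n}{\tau n},$$

*where $C$ depends only on $\varepsilon,L,y_0,c_0$.*

## 4 Main results

Fix an integer $k\ge1$, a number $r>0$, a centre $S_0\in W_2^k$ with $|S_0|_*<1$, and $0<\delta<1-|S_0|_*$. Consider the class

$$\mathcal W=\mathcal W_{k,r}(S_0,\delta)=\{S\in W_2^k:\ \|(S-S_0)^{(k)}\|^2\le r,\ |S-S_0|_*\le\delta\}.$$

The choice $S_0=0$, $\delta=1-\varepsilon$ gives a global ball, which contains the class in [3]. Small $\delta$ gives the local problem at $S_0$. Put

$$\kappa=\frac{2k}{2k+1},\qquad l_k(r)=((2k+1)r)^{1/(2k+1)}\Big(\frac k{\pi(k+1)}\Big)^{\kappa},\qquad \mathcal M_n(\mathbf x)=n^\kappa\inf_{\widehat S}\sup_{S\in\mathcal W}\mathcal R^*_{\mathbf x}(\widehat S,S).$$

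In the first theorem, the design and the estimator may depend on $S_0,k,r$ and $\delta$.

**Theorem 4.1.** *We have*

$$\liminf_{n\to\infty}\ \inf_{\mathbf x\in\mathcal X_n}\mathcal M_n(\mathbf x)\ge l_k(r)\,\varsigma_{1/2}^\kappa(S_0).\tag{4.1}$$

*Moreover, for $0\le\alpha\le1$,*

$$\liminf_{n\to\infty}\mathcal M_n(\mathbf x^\alpha)\ge l_k(r)\,\varsigma_\alpha^\kappa(S_0).\tag{4.2}$$

In the second theorem, neither of them depends on these parameters.

**Theorem 4.2.** *For $0\le\alpha\le1$,*

$$\limsup_{n\to\infty}n^\kappa\sup_{S\in\mathcal W}\varsigma_\alpha^{-\kappa}(S)\,\mathcal R^*_{\mathbf x^\alpha}(\widehat S_*,S)\le l_k(r).$$

Define the *local Pinsker constant* of a sequence of designs by

$$\mathcal L(\mathbf x,S_0)=\lim_{\delta\to0}\limsup_{n\to\infty}\mathcal M_n(\mathbf x).$$

The functional $\varsigma_\alpha$ is continuous for $|\cdot|_*$, and Theorem 4.1 holds for arbitrarily small $\delta$. The two theorems therefore give the following.

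**Corollary 4.1.** *We have $\mathcal L(\mathbf x^\alpha,S_0)=l_k(r)\varsigma_\alpha^\kappa(S_0)$. The pair $(\mathbf x^{1/2},\widehat S_*)$ is efficient among all sequential designs and estimators: for every class $\mathcal W$,*

$$\lim_{n\to\infty}n^\kappa\inf_{\mathbf x\in\mathcal X_n}\inf_{\widehat S}\sup_{S\in\mathcal W}\frac{\mathcal R^*_{\mathbf x}(\widehat S,S)}{\varsigma_{1/2}^\kappa(S)}
=\lim_{n\to\infty}n^\kappa\sup_{S\in\mathcal W}\frac{\mathcal R^*_{\mathbf x^{1/2}}(\widehat S_*,S)}{\varsigma_{1/2}^\kappa(S)}=l_k(r).$$

**Remark 1.** With $w=1-S^2$, symmetrization of (1.2) gives

$$\varsigma_\alpha(S)=\iint\sqrt{w(x)w(x')}\,\cosh\Big(\big(\alpha-\tfrac12\big)\ln\frac{w(x)}{w(x')}\Big)\,dx\,dx'.$$

For nonconstant $S$ this is strictly increasing in $|\alpha-1/2|$. Hence the increasing order is asymptotically inadmissible. Local lower bounds are needed to see this: the prior in [3] concentrates at $S=0$, where all the $\varsigma_\alpha$ equal $1$.

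Call a sequence of designs *universal* if, for some $k$ and $r$, it satisfies $\mathcal L(\mathbf x,S_0)=l_k(r)\varsigma^\kappa_{1/2}(S_0)$ for all $S_0\in C^\infty(\mathbb T)$ with $|S_0|_*<1$. Without feedback or randomization, universality forces the restaurant process to appear.

**Theorem 4.3.** *Let $x_j=x_{j,n}$ be a universal sequence of nonrandom designs, not necessarily permutations of the grid. Let $(Z_b)$ be the restaurant sequence with $\alpha=1/2$. Then for every $i\ge0$ and every continuous $F$ on $\mathbb T^{i+1}$ that is symmetric in its last $i$ arguments,*

$$\lim_{n\to\infty}\frac1n\sum_{j=i+1}^nF(x_j,x_{j-1},\dots,x_{j-i})=\mathbf EF(Z_0,\dots,Z_i).\tag{4.3}$$

*In particular, among the windows of $i$ consecutive design points, the proportion with exactly $\ell$ points in $(0,1/2]$ tends to*

$$4^{-i}\binom{2\ell}{\ell}\binom{2i-2\ell}{i-\ell},\qquad0\le\ell\le i.\tag{4.4}$$

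**Remark 2.** Formula (4.4) is the discrete arcsine law. For a monotone design the corresponding law is concentrated on $\{0,i\}$, and for independent sampling it is binomial. So neither can be universal, whatever its density.

## 5 Examples

The leading term of the risk depends on the design only through $\varsigma_\alpha/n$. Thus $\varsigma_{1/2}/\varsigma_0$ is the asymptotic fraction of the observations that $\mathbf x^{1/2}$ needs to match the increasing order.

For $S(x)=c\cos2\pi x$, this fraction equals

$$\frac{\big(\int_0^1\sqrt{1-c^2\cos^22\pi x}\,dx\big)^2}{1-c^2/2}.$$

At $c=1/2$, the first test function in [3], it is about $0.997$, so the gain is negligible. As $c\to1$ it tends to $8/\pi^2\approx0.81$.

The gain is unbounded over stable functions. For small $h>0$, take a smooth $S$ with $|S|_*<1$ such that $1-S^2=h^2$ outside an interval of length $h$ and $S=0$ on half of that interval. Then $\varsigma_0\ge h/2$ and $\varsigma_{1/2}\le4h^2$, so the fraction is at most $8h$.

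## 6 The van Trees inequality

Let the noise be standard Gaussian, and fix a sequential design. Let $S_\vartheta=S_0+\sum_i\vartheta_i\psi_i$ be a finite sum with bounded functions $\psi_i$. Give $\vartheta$ the prior density $\varrho(\vartheta)=\prod_i\varrho_i(\vartheta_i)$, where each $\varrho_i$ is continuously differentiable, has compact support and has finite Fisher information $\mathcal I_i$. Write $\widetilde{\mathbf E}$ for the joint expectation.

**Lemma 6.1.** *Let $g$ be an affine function of $\vartheta$, and put $g_i=\partial g/\partial\vartheta_i$. Every bounded statistic $\widehat g$ satisfies*

$$\widetilde{\mathbf E}(\widehat g-g(\vartheta))^2\ge\frac{g_i^2}{\Psi_i+\mathcal I_i},\qquad\Psi_i=\widetilde{\mathbf E}\sum_{j=1}^n\psi_i^2(x_j)y_{j-1}^2 .$$

**Proof.** Given $V$, the observations have density $f=\prod_j\varphi(y_j-S_\vartheta(x_j)y_{j-1})$, where $\varphi$ is the standard normal density. Each $x_j$ is a function of $V$ and the earlier observations, and this function does not involve $\vartheta$. Hence

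$$\Upsilon:=\frac{\partial\ln(f\varrho)}{\partial\vartheta_i}=\sum_{j=1}^n\psi_i(x_j)y_{j-1}\xi_j+\frac{\dot\varrho_i(\vartheta_i)}{\varrho_i(\vartheta_i)}.$$

Given $\vartheta$, the sum is a centred square-integrable martingale, so $\widetilde{\mathbf E}\Upsilon^2=\Psi_i+\mathcal I_i$. Integration by parts in $\vartheta_i$ gives $\widetilde{\mathbf E}[(\widehat g-g)\Upsilon]=g_i$. The Cauchy–Schwarz inequality completes the proof. ∎

## 7 Lower bound

For $\varsigma>0$ and $\omega=\omega(k,r/\varsigma)$, direct substitution gives

$$\frac\varsigma n\cdot\frac{2k(2\pi)^{2k}\omega^{2k+1}}{(k+1)(2k+1)}=r,\qquad\frac\varsigma n\cdot\frac{2k\omega}{k+1}=l_k(r)\Big(\frac\varsigma n\Big)^\kappa.\tag{7.1}$$

All our lower bounds follow from the next statement, in which $n$ may run through any infinite set of integers.

**Proposition 7.1.** *Let $a$ be a positive continuous function on $\mathbb T$ and let $\Gamma>0$. Suppose that a sequence of sequential designs satisfies, under Gaussian noise,*

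$$\lim_{\delta'\to0}\limsup_{n}\sup_{|S-S_0|_*\le\delta'}\mu_{n,S}(a^2)\le\Gamma .\tag{7.2}$$

*Then*

$$\liminf_n\mathcal M_n(\mathbf x)\ge l_k(r)\Big(\frac{(\int a)^2}{\Gamma}\Big)^\kappa .$$

**Proof.** Replacing $(a,\Gamma)$ by $(ta,t^2\Gamma)$ changes neither the hypothesis nor the conclusion. So we may assume $\int a=\Gamma=:\varsigma$, and the required bound is $l_k(r)\varsigma^\kappa$.

*The prior.* Fix $0<\gamma<1$ and an integer $K$, and put $h=1/K$. For $1\le c\le K$ let

$$I_c=((c-1)h,ch],\qquad a_c=\inf_{I_c}a,\qquad \bar a=h\sum_ca_c .$$

Then $\bar a\le\varsigma$, and $\bar a\to\varsigma$ as $K\to\infty$. Take $K$ so large that $2\bar a>\varsigma$.

Choose a smooth $\chi$ with compact support in $(0,1)$ such that $0\le\chi\le1$ and $2\int_0^1(1-\chi)\le\gamma$. Put $\chi_c(x)=\chi(x/h-c+1)$. For $q\ge1$ define the orthonormal functions

$$\phi_{c,q}(x)=\sqrt{2/h}\,\cos(2\pi qx/h)\mathbf 1_{I_c}(x),\qquad\phi_{c,-q}(x)=\sqrt{2/h}\,\sin(2\pi qx/h)\mathbf 1_{I_c}(x).$$

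Set $Q=h\,\omega(k,(1-\gamma)r/\varsigma)$. For $1\le|q|<Q$ put

$$\lambda_q=1-\Big(\frac{|q|}Q\Big)^k,\qquad s_{c,q}^2=\frac{a_c}n\,\frac{\lambda_q}{1-\lambda_q},\qquad S_\vartheta=S_0+\sum_{c,q}\vartheta_{c,q}\chi_c\phi_{c,q}.\tag{7.3}$$

Let the variables $\vartheta_{c,q}/s_{c,q}$ be i.i.d., with a smooth compactly supported density that has second moment $1$ and Fisher information at most $1+\gamma$. Such a density is obtained by smoothly truncating $\sqrt\varphi$ far from the origin, then squaring, normalizing and rescaling.

By Lemma A.1, $|S_\vartheta-S_0|_*\to0$ uniformly on the support of the prior, and $\mathbf P(S_\vartheta\notin\mathcal W)=o(1/n)$. Truncating an estimator to $[-1,1]$ does not increase its loss on $\mathcal W$, so we may assume $|\widehat S|\le1$. Then, for large $n$,

$$\sup_{S\in\mathcal W}\mathcal R^*_{\mathbf x}(\widehat S,S)\ge\widetilde{\mathbf E}\|\widehat S-S_\vartheta\|^2-4\,\mathbf P(S_\vartheta\notin\mathcal W).\tag{7.4}$$

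*The Bayes risk.* Apply Lemma 6.1 to $g=\int S_\vartheta\phi_{c,q}$. Its derivative in $\vartheta_{c,q}$ is $\int\chi_c\phi_{c,q}^2\ge1-\gamma$. Since $\phi_{c,q}^2+\phi_{c,-q}^2=2/h$ on $I_c$, every design satisfies

$$\Psi_{c,q}+\Psi_{c,-q}\le2T_c,\qquad T_c:=\frac1h\,\widetilde{\mathbf E}\sum_{j=1}^n\mathbf 1_{I_c}(x_j)y_{j-1}^2 .$$

Bessel's inequality and the convexity of $T\mapsto(T+s^{-2})^{-1}$ now give

$$\widetilde{\mathbf E}\|\widehat S-S_\vartheta\|^2\ge\frac{(1-\gamma)^2}{1+\gamma}\sum_{c,q}\frac1{T_c+s_{c,q}^{-2}}.\tag{7.5}$$

The numbers $T_c$ depend on the design. We bound each term by its tangent at $T=n/a_c$:

$$\frac1{T_c+s_{c,q}^{-2}}\ge\frac{a_c\lambda_q}n-\frac{a_c^2\lambda_q^2}{n^2}\Big(T_c-\frac n{a_c}\Big).$$

After summation over $c$, the design enters only through

$$\frac hn\sum_ca_c^2T_c\le\widetilde{\mathbf E}\,\mu_{n,S_\vartheta}(a^2)\le\varsigma+o(1),$$

where we used (7.2) and Lemma A.1. Since $\lambda_q^2\le\lambda_q$ and $\bar a\le\varsigma$, the sum in (7.5) is at least

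$$\frac{2\bar a-\varsigma-o(1)}{nh}\sum_q\lambda_q,\qquad\text{where}\quad\sum_q\lambda_q\sim\frac{2kQ}{k+1}.$$

Together with (7.1) and (7.4), this yields

$$\liminf_n\mathcal M_n(\mathbf x)\ge\frac{(1-\gamma)^2}{1+\gamma}\cdot\frac{2\bar a-\varsigma}{\varsigma}\;l_k((1-\gamma)r)\,\varsigma^\kappa .$$

Let $K\to\infty$ and $\gamma\to0$. ∎

**Proof of Theorem 4.1.** Take $a=\sqrt{1-S_0^2}$. For small $\delta'$ and $|S-S_0|_*\le\delta'$ we have $a^2\le(1+C\delta')(1-S^2)$. By Lemma 2.1, every sequence of designs satisfies (7.2) with $\Gamma=1$. Applying Proposition 7.1 to designs that are within $1/n$ of the infimum gives (4.1).

For (4.2), take $a=1/m_\alpha$, computed at $S_0$. By Proposition 2.1 and the Lipschitz property of (2.2), condition (7.2) holds with $\Gamma=\int a^2m_\alpha=\int a=\varsigma_\alpha(S_0)$. ∎

## 8 Upper bound

**Proof of Theorem 3.1.** Lemma A.3 gives $\widehat\theta=\theta+\zeta$ with $\zeta=\eta+\varpi$. For $\lambda\in\Lambda$ put $\beta=(1-\lambda)\theta$ and $\mathrm{Err}(\lambda)=|\lambda\widehat\theta-\theta|^2$. Expanding the squares, we obtain

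$$\mathrm{Err}(\lambda)-R(\lambda)=-2\operatorname{Re}\langle\lambda\beta,\zeta\rangle+\sum_q\lambda_q^2(|\zeta_q|^2-\sigma^2),$$

$$J(\lambda)-|\zeta|^2-R(\lambda)=2\operatorname{Re}\langle(1-\lambda)\beta,\zeta\rangle+\sum_q(\lambda_q^2-2\lambda_q)(|\zeta_q|^2-\sigma^2)+2(\widehat\sigma^2-\sigma^2)\sum_q\lambda_q .$$

Let $G(\lambda)$ be the sum of the absolute values of the five terms on the right-hand sides, with $\zeta$ replaced by $\eta$. Lemma A.3 and the inequality $(\sum\lambda_q)^2\le d|\lambda|^2$ give

$$\mathbf EG^2(\lambda)\le C\Big(\frac{|\beta|^2}n+\frac{|\lambda|^2}{n^2}\Big)\le\frac{CR(\lambda)}n .$$

Replacing $\zeta$ by $\eta$ changes each right-hand side by at most $C(|\beta|+|\lambda\eta|)|\varpi|+C|\varpi|^2$. Moreover, $|\beta|^2+|\lambda\eta|^2\le R(\lambda)+G(\lambda)$. By the inequality $2xy\le tx^2+y^2/t$, both left-hand sides are therefore bounded in absolute value by $\tau R(\lambda)+W/\tau$, simultaneously for all $\lambda\in\Lambda$. Here

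$$W=C\Big(|\varpi|^2+\sum_{\lambda\in\Lambda}\frac{G^2(\lambda)}{R(\lambda)}\Big),\qquad\mathbf EW\le\frac{C\ln^3n}n .$$

Since $J(\widehat\lambda)\le J(\lambda)$, it follows that

$$(1-\tau)R(\widehat\lambda)\le(1+\tau)R(\lambda)+2W/\tau,\qquad\mathrm{Err}(\widehat\lambda)\le(1+\tau)R(\widehat\lambda)+W/\tau .$$

Finally, $\|\widehat S_*-S\|^2=\mathrm{Err}(\widehat\lambda)+\sum_{|q|>d/2}|\theta_q|^2$, and the last sum is at most $L^2/d^2\le C/n$. Taking expectations proves the theorem, since all constants are uniform over $\mathcal P$. ∎

**Proof of Theorem 4.2.** We have $\mathcal W\subset\Theta_{\varepsilon,L}$ with $\varepsilon=1-|S_0|_*-\delta$ and $L=\|\dot S_0\|+\sqrt r$. All limits below are uniform over $S\in\mathcal W$.

Put $\varsigma=\varsigma_\alpha(S)\in[\varepsilon,1]$. The functions $1/m_\alpha$ are bounded and equicontinuous, so Proposition 2.1 gives $n\sigma^2=\varsigma+o(1)$.

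Take $\lambda=\lambda^{k,t}$ with $t=[r\varsigma^{-1}\ln n]/\ln n$. For large $n$ this vector belongs to $\Lambda$, and $\omega(k,t)\sim\omega:=\omega(k,r/\varsigma)$. Since

$$1-\lambda_q\le\big(|q|/\omega(k,t)\big)^k\,\mathbf 1_{\{|q|>\ln n\}},$$

and the Fourier tail of the fixed function $S_0^{(k)}$ tends to zero in $L_2$, we get

$$|(1-\lambda)\theta|^2\le\frac{r+o(1)}{(2\pi\omega)^{2k}} .$$

Also,

$$|\lambda|^2\le2\ln n+1+2\omega(k,t)\int_0^1(1-x^k)^2dx\sim\frac{4k^2\omega}{(k+1)(2k+1)} .$$

By (7.1),

$$R(\lambda)\le(1+o(1))\,\frac\varsigma n\cdot\frac{(2k+4k^2)\,\omega}{(k+1)(2k+1)}=(1+o(1))\,l_k(r)\Big(\frac\varsigma n\Big)^\kappa .$$

Theorem 3.1 with $\tau=1/\ln n$ completes the proof. ∎

## 9 Necessity of the restaurant law

**Proof of Theorem 4.3.** We first identify the limit of the information measure. Fix a smooth $S_0$ with $|S_0|_*<1$, and put $w=1-S_0^2$ and $A=\int\sqrt w$. The measures $\mu_{n,S_0}$ have bounded mass. Let $\mu$ be a weak limit along a subsequence. Lemma 2.1 gives $\mu(w)=1$.

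The designs are nonrandom, so (7.2) holds along this subsequence with $\Gamma=\mu(a^2)$. Proposition 7.1 and universality imply

$$\Big(\int a\Big)^2\le A^2\mu(a^2)\qquad\text{for every positive continuous }a .$$

Equality holds at $a=\sqrt w$. Substitute $a=\sqrt w+tg$ with $g$ continuous, and differentiate at $t=0$. This gives $\int g=A\,\mu(g\sqrt w)$, that is, $\mu=m_{1/2}\,dx$. Hence the whole sequence $\mu_{n,S_0}$ converges to this measure.

Now take $S_0=\sqrt{tu}$, where $u$ is smooth, $0<u\le1$ and $0<t<1$. For continuous $g$ put

$$c_{i,n}=\frac1n\sum_{j=i+1}^ng(x_j)\prod_{b=1}^iu(x_{j-b}),\qquad c_i=\mathbf E\Big[g(Z_0)\prod_{b=1}^iu(Z_b)\Big].$$

By (2.2), the convergence just proved, and (2.3),

$$\sum_{i\ge0}c_{i,n}t^i=\mu_{n,S_0}(g)+O(1/n)\longrightarrow\sum_{i\ge0}c_it^i,\qquad0<t<1 .$$

Since $|c_{i,n}|\le|g|_*$, a diagonal argument and the uniqueness of power series give $c_{i,n}\to c_i$ for each $i$. By homogeneity, this holds for all smooth $u>0$.

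The functions $g(x_0)u(x_1)\cdots u(x_i)$ span an algebra containing the constants. This algebra separates the points of the compact space $\mathbb T\times(\mathbb T^i/\text{permutations})$, because the sums $\sum_b\ln u(x_b)$ determine the multiset $\{x_1,\dots,x_i\}$. The Stone–Weierstrass theorem yields (4.3).

Each $Z_b$ is uniform, so the event in (4.4) is a continuity set for the limit law. To compute its probability, integrate (2.3) over $x$, with $u=s$ on $(0,1/2]$ and $u=t$ elsewhere. The result is

$$\frac{(1-s)^{-1/2}+(1-t)^{-1/2}}{(1-s)^{1/2}+(1-t)^{1/2}}=\frac1{\sqrt{(1-s)(1-t)}} .$$

The required probability is the coefficient of $s^\ell t^{i-\ell}$, which is (4.4). ∎

## A Appendix

### A.1 Properties of the prior distribution

**Lemma A.1.** *Under the prior (7.3), $|S_\vartheta-S_0|_*\to0$ uniformly on the support, and $\mathbf P(S_\vartheta\notin\mathcal W)=o(1/n)$.*

**Proof.** Constants in this proof do not depend on $n$. We have $Q\asymp n^{1/(2k+1)}$ and $\vartheta_{c,q}^2\le Cn^{-1}(Q/|q|)^k$. Therefore

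$$|S_\vartheta-S_0|_*\le\frac C{\sqrt n}\sum_{1\le q<Q}(Q/q)^{k/2}\le\frac{CQ^k(1+\ln Q)}{\sqrt n}\to0 .$$

Put $X_i=\sum_{c,q}(2\pi q/h)^{2i}\vartheta_{c,q}^2$, which increases with $i$. By the Leibniz rule and $0\le\chi\le1$,

$$\|(S_\vartheta-S_0)^{(k)}\|\le X_k^{1/2}+CX_{k-1}^{1/2},\qquad X_{k-1}\le\frac{CQ^{2k-1}(1+\ln Q)}n\to0 .$$

A Riemann sum and (7.1) give

$$\mathbf EX_k=\frac{\bar a}{nh}\sum_{1\le|q|<Q}\Big(\frac{2\pi q}h\Big)^{2k}\Big(\Big(\frac Q{|q|}\Big)^k-1\Big)\longrightarrow\frac{\bar a}\varsigma(1-\gamma)r\le(1-\gamma)r .$$

The variable $X_k$ is a sum of $O(Q)$ independent terms, each bounded by $CQ^{2k}/n\le C/Q$. For large $n$, Hoeffding's inequality gives $\mathbf P(X_k>(1-\gamma/2)r)\le e^{-Q/C}=o(1/n)$. ∎

### A.2 Properties of the restaurant sequence

**Proof of Lemma 2.2.** Write $(x)_m=x(x+1)\cdots(x+m-1)$. Consider a partition of $\{0,\dots,i\}$ in which the block of $0$ has $n_0+1$ elements and the other $K$ blocks have sizes $n_1,\dots,n_K$. Multiplying the transition probabilities shows that the ties among $Z_0,\dots,Z_i$ induce this partition with probability

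$$\frac{\alpha^KK!}{i!}\,(1-\alpha)_{n_0}\prod_{c=1}^K(1-\alpha)_{n_c-1}.$$

This is a symmetric function of the block sizes. Given the partition, the blocks carry independent uniform values. Hence the sequence is exchangeable.

There are $i!/(n_0!\,n_1!\cdots n_K!)$ ways to choose the block of $0$ and an ordered list of the other blocks with these sizes. As the sizes vary, each partition is listed $K!$ times. So the left side of (2.3) equals

$$\sum_{m\ge0}\frac{(1-\alpha)_m}{m!}u^m(x)\;\cdot\;\sum_{K\ge0}\Big(\sum_{m\ge1}\frac{\alpha(1-\alpha)_{m-1}}{m!}\int u^m\Big)^K .$$

By the binomial series, the first factor is $(1-u(x))^{\alpha-1}$, and the expression in parentheses is $1-\int(1-u)^\alpha$. Summing over $K$ gives (2.3). ∎

**Proof of Lemma 2.3.** Fix $i$ and $F$. By exchangeability, each window lying inside one piece of the concatenation has the law of $(Z_0,\dots,Z_i)$. The sums of $F$ over these windows are independent for different pieces, and the $b$-th sum is bounded by $b|F|_*$. The first $b$ pieces have total length $b(b+1)/2$, and $\sum_b b^2/b^4<\infty$. So Kolmogorov's strong law applies.

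Among the first $N$ windows, only $O(\sqrt N)$ cross the end of a piece or meet the last incomplete piece. This proves (2.4) for the given $F$. It remains to use a countable dense set of functions $F$ for each $i$. ∎

**Proof of Proposition 2.1.** Let $\alpha>0$, and fix an integer $i_0$. The functions

$$F_{S,z}(t_0,\dots,t_{i_0})=\sum_{i=0}^{i_0}\prod_{b=1}^iS^2(z+t_b-t_0),\qquad S\in\Theta_{\varepsilon,L},\ z\in\mathbb T,$$

form a bounded equicontinuous family. By the Arzelà–Ascoli theorem, (2.4) holds uniformly over this family.

Suppose $j=sN+t\in\mathcal J_l$ with $s<d$ and $i_0<t\le N$. For $b\le i_0$, the point $x_{j-b}$ lies within $2/d$ of $z_l+U_{t-b}-U_t$. Hence (2.2) gives, uniformly,

$$v_j=F_{S,z_l}(U_t,\dots,U_{t-i_0})+o(1)+O\big((1-\varepsilon)^{2i_0}\big).$$

Each such $t$ occurs exactly once in $\mathcal J_l$. The remaining indices, at most $i_0+1$ of them, contribute $O(i_0/N)$ to $H_l/N$. Thus, uniformly in $S$ and $l$,

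$$H_l/N=\mathbf EF_{S,z_l}(Z_0,\dots,Z_{i_0})+o(1)+O\big((1-\varepsilon)^{2i_0}\big).$$

By rotation invariance, the expectation is the partial sum of (2.3) with $u=S^2$ and $x=z_l$. Letting $n\to\infty$ and then $i_0\to\infty$ gives (2.5).

For $\alpha=0$ and $j\in\mathcal J_l$, $j>i_0$, the points $x_{j-1},\dots,x_{j-i_0}$ lie within $1/d+i_0/n$ of $z_l$. The same truncation gives the limit $\sum_iS^{2i}(z_l)=m_0(z_l)$.

Weak convergence of $\mu_{n,S}$ follows from (2.5) and $dN/n\to1$. ∎

### A.3 Technical lemmas

Here the design is a permutation of the grid, $S\in\Theta_{\varepsilon,L}$ and $p\in\mathcal P$. Constants depend only on $\varepsilon,L,y_0,c_0$. We write $\|X\|_m=(\mathbf E|X|^m)^{1/m}$ and $\Delta_j=y_{j-1}\xi_j$. By Minkowski's inequality, $\sup_j\|y_j\|_8\le C$. The $\Delta_j$ are martingale differences with variances $v_j\le C$.

**Lemma A.2.** *For every set of indices $\mathcal J$ and every real symmetric matrix $(A_{ij})$,*

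$$\Big\|\sum_{j\in\mathcal J}\Delta_j\Big\|_4+\Big\|\sum_{j\in\mathcal J}(y_{j-1}^2-v_j)\Big\|_4\le C\sqrt{\#\mathcal J},\qquad\operatorname{Var}\sum_{i,j}A_{ij}\Delta_i\Delta_j\le C\sum_{i,j}A_{ij}^2 .$$

**Proof.** Burkholder's inequality bounds the first sum. For the second, let $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$ and $P_i=\mathbf E(\cdot|\mathcal F_i)-\mathbf E(\cdot|\mathcal F_{i-1})$. Then

$$y_j^2-\mathbf Ey_j^2=\sum_{b=0}^{j-1}P_{j-b}\,y_j^2,\qquad P_i\,y_j^2=\Big(\prod_{t=i+1}^jS^2(x_t)\Big)P_i\,y_i^2 .$$

Hence $\|P_{j-b}y_j^2\|_4\le C(1-\varepsilon)^{2b}$. Apply Burkholder's inequality for each fixed $b$, and sum over $b$.

The variance of the quadratic form equals

$$2\sum_{i,j}A_{ij}^2v_iv_j+\sum_{i,j,i',j'}A_{ij}A_{i'j'}\operatorname{cum}(\Delta_i,\Delta_j,\Delta_{i'},\Delta_{j'}).$$

We bound the cumulant by coupling, as in [18]. Order its indices as $j_1\le\dots\le j_4$. If $j_4>j_1$, let $j_{m+1}-j_m$ be the largest gap, and restart the recursion (1.1) from the value $0$ at time $j_m$. This changes each $\Delta_j$ with $j\ge j_{m+1}$ by at most $C(1-\varepsilon)^{j_{m+1}-j_m}$ in $\|\cdot\|_4$. The new variables are independent of $\mathcal F_{j_m}$, so the modified cumulant vanishes. By multilinearity and Hölder's inequality,

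$$|\operatorname{cum}(\Delta_{j_1},\dots,\Delta_{j_4})|\le C(1-\varepsilon)^{(j_4-j_1)/3}.$$

This also holds when $j_4=j_1$. For fixed $(i,j)$, these bounds have a bounded sum over $(i',j')$. It remains to use $2|A_{ij}A_{i'j'}|\le A_{ij}^2+A_{i'j'}^2$. ∎

**Lemma A.3.** *We have $\widehat\theta=\theta+\eta+\varpi$, where*

$$\mathbf E|\eta_q|^2=\sigma^2,\qquad C^{-1}\le n\sigma^2\le C,\qquad \mathbf E|\varpi|^2\le C/n.$$

*For every nonrandom complex vector $f$ and real vector $g$,*

$$\mathbf E|\langle f,\eta\rangle|^2\le\frac{C|f|^2}n,\qquad\operatorname{Var}\sum_qg_q|\eta_q|^2\le\frac{C|g|^2}{n^2},\qquad\mathbf E(\widehat\sigma^2-\sigma^2)^2\le\frac C{dn^2}.$$

**Proof.** Recall that $d\asymp N\asymp\sqrt n$. Since $v_j\ge1$ for $j\ge2$, we have $3N/4\le H_l\le CN$. This gives the bounds on $\sigma^2$.

Put $M_l=\sum_{j\in\mathcal J_l}\Delta_j$ and

$$\eta_q=\frac1d\sum_{l=1}^d\frac{M_l}{H_l}\,\bar e_q(z_l).$$

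The $M_l$ are centred and uncorrelated, with variances $H_l$. Hence $\mathbf E|\eta_q|^2=\sigma^2$.

We can write $\eta=\Phi\Delta$ with a nonrandom matrix $\Phi$. The discrete Parseval identity and the Cauchy–Schwarz inequality give

$$\|\Phi\|_{\rm op}^2\le\frac{N+1}{d\,\min_lH_l^2}\le\frac Cn.$$

The bound for $\langle f,\eta\rangle$ follows, since the $\Delta_j$ are uncorrelated with bounded variances. The matrix of the quadratic form $\sum g_q|\eta_q|^2$ is $\operatorname{Re}(\Phi^*\operatorname{diag}(g)\Phi)$. Its Frobenius norm is at most $C|g|/n$, so Lemma A.2 bounds the variance.

Next, $|D_l^*-H_l|\le|D_l-H_l|$. Lemma A.2 and Markov's inequality give

$$\Big\|\frac1{D_l^*}-\frac1{H_l}\Big\|_4\le CN^{-3/2},\qquad\mathbf P(D_l<N/2)\le CN^{-2}.\tag{A.1}$$

Therefore $\|\widehat\sigma^2-\sigma^2\|_2\le Cd^{-1}N^{-3/2}$, which is the stated bound.

It remains to bound $\varpi$. Put $\rho_l=Y_l-S(z_l)-M_l/H_l$. From (1.1),

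$$|\rho_l|\le\int_{B_l}|\dot S|+\mathbf 1_{\{D_l<N/2\}}+|M_l|\,\Big|\frac1{D_l^*}-\frac1{H_l}\Big| .$$

By (A.1) and Lemma A.2,

$$\frac1d\sum_l\mathbf E\rho_l^2\le\frac{3L^2}{d^2}+\frac C{N^2}\le\frac Cn.$$

The Fourier series of $S$ converges absolutely, so

$$\varpi_q=\frac1d\sum_l\rho_l\,\bar e_q(z_l)+\sum_{m\ne0}\theta_{q+md}.$$

By Parseval's identity, the first part has expected squared norm at most $C/n$. For the second, $\sum_{m\ne0}(q+md)^{-2}\le C/d^2$ when $|q|<d/2$. The Cauchy–Schwarz inequality then bounds its squared norm by $C\|\dot S\|^2/d^2\le C/n$. ∎
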